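# The Limits of Radiance Imputation for Spatial Spectral Data with Application to Nonlinear Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satellites such as the Orbiting Carbon Observatory-2 record spectra, but the quantity of scientific interest is a nonlinear function of the spectrum, computed by a retrieval algorithm. Where soundings are missing, one can retrieve first and then krige, or impute the spectra first and then retrieve. We determine the minimax rate of each order, and of the best possible procedure, both at a missing site and for a regional average. The rates are sharp up to constants in the sampling density, the size of the region and the effective number of channels. Retrieving first is not uniformly consistent once the number of channels exceeds the logarithm of the sample size. Every single or multiple imputation has a bias, whose order we identify, that neither a smoother retrieval nor regional averaging removes. This obstruction disappears if imputed spectra may carry negative weights. We construct a signed imputation that uses polylogarithmically many spectra per site and is formed without knowing the retrieval. It attains the same minimax rate as procedures that know the retrieval and use all the raw data. The matching lower bound for regional averages rests on a percolation inequality for a spiked random tensor.

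*Keywords:* Functional Data, Information Percolation, Minimax Rate, Multiple Imputation, Remote Sensing Data.

## 1 Introduction

Atmospheric carbon dioxide is measured from space in stages. The Orbiting Carbon Observatory-2 (OCO-2) records a radiance spectrum at each sounding. A retrieval algorithm converts it into a column concentration $X_{CO2}$, and the retrievals are combined into maps and flux estimates (Cressie, 2018; O'Dell et al., 2018). Gaps are usually filled after retrieval, by kriging. Chang et al. (2021) proposed the opposite order. They model the spectra as spatial functional data with footprint-specific errors and impute the missing ones, so that the retrieval can be run where no sounding exists. Their theory gives rates for the mean, covariance and principal components. It leaves open the question that motivates the method: how accurate can a retrieval from imputed spectra be?

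Work on spatial functional data mostly concerns the curves themselves and their first two moments (Liu et al., 2017; Zhang and Li, 2022; Dette and Hu, 2026). Nguyen et al. (2019) study the bias of single-sounding retrievals, and Hobbs et al. (2021) retrieve several footprints jointly. It is also known that an imputation can serve a later analysis poorly (Meng, 1994; Blocker and Meng, 2013), and that one nonparametric estimate cannot be plugged efficiently into every functional (Bickel and Ritov, 2003). None of these results gives the best accuracy of either processing order.

The closest mathematical results concern smooth functionals. For a $\gamma$-smooth function of one $m$-dimensional mean observed $N$ times, the minimax rate is $N^{-1/2}+(m/N)^{\gamma/2}$ (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023). For integral functionals of a scalar function, the quadratic term produces a change of rate at smoothness $d/4$ in dimension $d$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). A field of spectra is both high-dimensional and spatially rough, and neither theory covers it.

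We solve the problem for $N$ soundings with mean spacing $h$, a field of spatial smoothness $\beta\le1$, errors of effective dimension $m$, and retrievals of smoothness $\gamma\ge2$. Put

$$
\nu=mh^d,\qquad \delta_0=h^{\frac{d\beta}{2\beta+d}},\qquad \delta=\nu^{\frac{\beta}{2\beta+d}},\qquad \tau=\nu^{\frac{\beta}{\beta+d}},\qquad \kappa_j=\Big(\frac{\nu^{j-1}}{N}\Big)^{\frac{j\beta}{2j\beta+(j-1)d}}. \tag{1}
$$

For $\max(2,\log N)\le m\le h^{-d}$, the minimax root mean squared errors have the following orders.

| Procedure | Missing site | Regional average |
|---|---|---|
| Retrieve, then krige | $1$ | $1$ |
| Impute (singly or multiply), then retrieve | $\delta_0+\tau$ | $N^{-1/2}+\tau$ |
| Signed imputation, then retrieve | $\delta_0+\delta^\gamma$ | $\delta^\gamma+\max_{1\le j<\gamma}\kappa_j$ |
| Any procedure | $\delta_0+\delta^\gamma$ | $\delta^\gamma+\max_{1\le j<\gamma}\kappa_j$ |

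The second row limits every imputed radiance product, however it is made. The equality of the last two rows shows that a product made without knowledge of the retrieval can nevertheless be rate optimal.

Several tools are borrowed. Taylor expansion with sample splitting is used by Nemirovski (2000) and Koltchinskii and Li (2023). Our truncation across scales is in the spirit of Smolyak (1963) and Robins et al. (2008). The lower bound for imputation uses a vector form of the bias–variance trade-off of Derumigny and Schmidt-Hieber (2023). The term $\delta^\gamma$ comes from Nemirovski's device of bumps on a packing. For the terms $\kappa_j$ we turn the spiked tensor model (Richard and Montanari, 2014) into a least favorable retrieval, and analyze it by information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

Section 2 describes the data, Section 3 the model and Section 4 the signed imputation. Section 5 states the theorems, Section 6 applies them, and Section 7 discusses their scope. All proofs are in the Supplementary Material.

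## 2 OCO-2 Data

Three features of the data described by Chang et al. (2021) shape our model.

First, a spectrum has 1016 channels per band, while a local fit may use as few as 100 soundings. We therefore track the dimension of the error explicitly.

Second, the errors differ among the eight footprints and scale with the radiance. We let their distribution depend on the sounding, the site and the signal.

Third, the retrieval uses ancillary inputs, such as land fraction, that can change abruptly between sites. We require it to be smooth in the spectrum but not in the site.

## 3 Geospatial Functional Model

### 3.1 Functional Data

Spectra are elements of a separable Hilbert space $\mathcal H$, such as $L^2$ of a wavelength band. The region is $\mathcal D=[0,\lambda]^d$ with $\lambda\ge1$. We observe

$$
(s_i,r_i),\qquad r_i=f(s_i)+\epsilon_i,\qquad i=1,\dots,N,
$$

where $f:\mathcal D\to\mathcal H$ is the radiance field, which may be fixed or random. The mean spacing is $h=\lambda N^{-1/d}$. We assume no smoothness in wavelength, stationarity, mixing or finite principal component expansion.

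### 3.2 Retrieval

A retrieval is a measurable map $T:\mathcal D\times\mathcal H\to\mathbb R$. We write $T^{(j)}$ for its $j$th Fréchet derivative in the second argument. The target is

$$
\Theta=\int T\{s,f(s)\}\,\pi(ds).
$$

For the *site* target, $\pi$ is the point mass at a fixed $s_0\in\mathcal D$. For the *regional* target, $\pi$ is the uniform distribution on $\mathcal D$. Bounded spatial weights can be absorbed into $T$.

### 3.3 Orders of Processing

A *retrieve-first* estimator has the form $\sum_i\phi_i(r_i)$, where the functions $\phi_i:\mathcal H\to\mathbb R$ may depend on $T$ and on all the sites. This covers any single-sounding retrieval, with any bias correction, followed by kriging with a given variogram.

An *imputation* assigns to each site a finite signed measure $\widehat Q_s$ on $\mathcal H$ of total mass one. It is a possibly randomized function of the data and does not depend on $T$. The user computes

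$$
\widehat\Theta=\iint T(s,x)\,\widehat Q_s(dx)\,\pi(ds). \tag{2}
$$

The imputation is *proper* if every $\widehat Q_s$ is a probability measure. Kriging of principal component scores, cokriging, posterior sampling and multiple imputation (Rubin, 1987) are all proper in this sense.

## 4 Estimation and Prediction

### 4.1 Local Averages

Let $J=\lceil\gamma\rceil-1$. Form disjoint groups $G_0,\dots,G_J$ of $n=\lfloor N/(J+1)\rfloor$ soundings each. Put

$$
b_0=\lambda\big/\big\lceil4\lambda\nu^{-1/(2\beta+d)}\big\rceil,\qquad b_l=2^{-l}b_0 .
$$

Partition $\mathcal D$ into cubes of side $b_l$, and let $C_l(s)$ be the cube containing $s$. Define

$$
\widehat f_{a,l}(s)=\frac{\lambda^d}{nb_l^d}\sum_{i\in G_a}r_i\,I\{s_i\in C_l(s)\}.
$$

The pilot spectrum is $\widehat f=\widehat f_{0,0}$. For $a=1,\dots,J$, the increments are

$$
Z_{a,0}=\widehat f_{a,0}-\widehat f,\qquad Z_{a,l}=\widehat f_{a,l}-\widehat f_{a,l-1}\quad(l\ge1).
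$$

### 4.2 Multiscale Expansion

We expand the retrieval around the pilot, and keep a product of increments only if its signal can exceed its noise. For $\mathbf l\in\{0,1,\dots\}^j$, write $|\mathbf l|=l_1+\dots+l_j$ and set

$$
B_{\mathbf l}=\delta^j2^{-\beta|\mathbf l|},\qquad
V_{\mathbf l}=\begin{cases}\delta^jm^{-1/2}\,2^{d|\mathbf l|/2}&\text{(site)},\\[2pt] \delta^{j-1}N^{-1/2}\,2^{d(|\mathbf l|-\max\mathbf l)/2}&\text{(region)}.\end{cases}
$$

The set $\mathcal I_j=\{\mathbf l:V_{\mathbf l}\le B_{\mathbf l}\}$ has $O(\log^jN)$ elements. Define

$$
\widehat T(s)=T\{s,\widehat f(s)\}+\sum_{j=1}^J\frac1{j!}\sum_{\mathbf l\in\mathcal I_j}T^{(j)}\{s,\widehat f(s)\}\big[Z_{1,l_1}(s),\dots,Z_{j,l_j}(s)\big]. \tag{3}
$$

No error covariance is estimated, because the factors in each term come from different soundings.

### 4.3 Signed Imputation

Replace each derivative $T^{(j)}(s,x)[z_1,\dots,z_j]$ in (3) by the mixed difference

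$$
t^{-j}\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}\,T\Big(s,\;x+t\sum_{a\in S}z_a\Big). \tag{4}
$$

The step $t=t(s)$ depends only on the data and is specified in Section S.1.2. The result is a weighted sum of values of $T(s,\cdot)$ at $O(\log^JN)$ spectra. The weights sum to one, and neither the weights nor the spectra depend on $T$. This is our signed imputation. The user needs only to run the retrieval on each spectrum.

When $\gamma=2$, the sum in (3) telescopes and two spectra suffice. They are $\widehat f$ and $\widehat f+t(\widehat f_{1,l^*}-\widehat f)$, where $l^*=\max\mathcal I_1$, with weights $1-1/t$ and $1/t$.

## 5 Theoretical Results

Fix $d\ge1$, $0<\beta\le1$ and $\gamma\ge2$. The constants $c$, and those implied by $\lesssim$ and $\asymp$, depend only on these three numbers. Distances $|s-s'|$ are in the maximum norm, and multilinear forms carry the operator norm. For a random element $X$ we write $\|X\|_p=(E\|X\|^p)^{1/p}$.

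### 5.1 Spatial Asymptotic Framework

Throughout, $N\ge J+1$, and $m\le\dim\mathcal H$ is a positive integer with $\nu=mh^d\le1$. The bounds are uniform in $(N,\lambda,m)$. They therefore cover both fixed-domain and mixed-increasing-domain asymptotics.

Let $\mathcal P$ be the set of laws satisfying the following conditions.

**(A.1)** The field $f$ has continuous paths, $E\sup_s\|f(s)\|^{2\gamma}\le1$, and $\|f(s)-f(s')\|_{2\gamma}\le|s-s'|^\beta$.

**(A.2)** Given $f$, the pairs $(s_i,\epsilon_i)$ are independent, and each $s_i$ is uniform on $\mathcal D$.

**(A.3)** Given $(f,s_i)$, we have $E\epsilon_i=0$, $E\langle\epsilon_i,u\rangle^2\le\|u\|^2$ for all $u\in\mathcal H$, and $E\|\epsilon_i\|^{2\gamma}\le(2\gamma m)^\gamma$.

Standard Gaussian errors in $m$ channels satisfy (A.3). Let $\mathcal T$ be the set of retrievals satisfying

**(A.4)** For all $s,x,y$, we have $|T(s,0)|\le1$, $\|T^{(j)}(s,x)\|\le1$ for $1\le j\le J$, and $\|T^{(J)}(s,x)-T^{(J)}(s,y)\|\le\|x-y\|^{\gamma-J}$.

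Two of the lower bounds also use

**(A.5)** $m\ge\max(2,\log N)$.

For either target, define

$$
R^{\rm opt}=\sup_{T\in\mathcal T}\ \inf_{\widehat\Theta}\ \sup_{\mathcal P}\|\widehat\Theta-\Theta\|_2,\qquad
R^{\rm sgn}=\inf_{\widehat Q}\ \sup_{T\in\mathcal T}\ \sup_{\mathcal P}\|\widehat\Theta-\Theta\|_2 .
$$

The first infimum is over all estimators. The second is over all imputations, with $\widehat\Theta$ given by (2). Let $R^{\rm ret}$ be $R^{\rm opt}$ restricted to retrieve-first estimators, and let $R^{\rm imp}$ be $R^{\rm sgn}$ restricted to proper imputations. Then $R^{\rm opt}\le R^{\rm sgn}\le R^{\rm imp}$.

### 5.2 Theoretical Results for the Two Existing Orders

**Theorem 5.1.** *Under (A.5), $R^{\rm ret}\asymp1$ for both targets.*

*Remark:* The failure occurs for constant fields, known Gaussian errors and an infinitely differentiable retrieval. The bias caused by the noise in one spectrum cannot be corrected at a variance that $N$ soundings could average away. This supports the decision of Chang et al. (2021) to pool spectra before retrieval.

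The next theorem gives the limit of that approach. The maximal bias of an imputation is $\mathcal B=\sup_{\mathcal T}\sup_{\mathcal P}|E(\widehat\Theta-\Theta)|$.

**Theorem 5.2.** *We have*

$$
R^{\rm imp}_{\rm site}\asymp\delta_0+\tau,\qquad R^{\rm imp}_{\rm reg}\asymp N^{-1/2}+\tau .
$$

*For either target, every proper imputation has $\mathcal B\gtrsim\tau$. Every signed imputation whose measures have total variation norm at most $\Lambda$ has $\mathcal B\gtrsim(\nu/\Lambda^2)^{\beta/d}$.*

*Remark:* The bias $\tau$ depends neither on $\gamma$ nor, at a given spacing, on the size of the region. A single local average attains both rates, so multiple imputation does not improve them. The mechanism is as follows. To follow fine spatial structure, an imputed spectrum must retain noise in all $m$ directions. A curved retrieval turns this noise into bias, and positive weights cannot cancel it.

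### 5.3 Theoretical Results for Signed Imputation

**Theorem 5.3.** *We have*

$$
R^{\rm sgn}_{\rm site}\asymp R^{\rm opt}_{\rm site}\asymp\delta_0+\delta^\gamma,
$$

*and the imputation of Section 4.3 attains this rate.*

*Remark:* Here $\delta_0$ is the rate for interpolating one scalar field. Signed imputation retains it as long as $m\lesssim h^{-d(1-1/\gamma)}$. When $\nu\to0$, proper imputation is rate optimal if and only if $m\lesssim1/\delta_0$.

Jackknife and iterated bootstrap corrections of fixed order are signed imputations with bounded $\Lambda$. Such corrections are rate optimal for a single Gaussian mean (Koltchinskii and Zhilova, 2021). Here Theorem 5.2 limits them to $\nu^{\beta/d}$, which is of larger order than $\delta^\gamma$ when $\gamma>1+2\beta/d$. Large weights are thus unavoidable in general.

**Theorem 5.4.** *Under (A.5),*

$$
R^{\rm sgn}_{\rm reg}\asymp R^{\rm opt}_{\rm reg}\asymp\delta^\gamma+\max_{1\le j\le J}\kappa_j .
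$$

*The imputation of Section 4.3 attains this rate, and the upper bound does not need (A.5).*

*Remark:* We have $\kappa_1=N^{-1/2}$. For $\gamma>2$, the root-$N$ rate is attainable exactly when $\nu\lesssim N^{-d/(4\beta)}$ and $\delta^\gamma\lesssim N^{-1/2}$. At $m=\lambda=1$, $\kappa_2$ is the classical quadratic rate $N^{-4\beta/(4\beta+d)}$. With many channels the quadratic term need not be the hardest. If $\nu=N^{-t}$ with $t$ small and $\gamma$ is large, the dominant degree $j$ can be arbitrarily high.

## 6 Applications

### 6.1 Radiance Imputation across a Gap

Clouds remove whole blocks of soundings. The following result covers this case.

**Corollary 6.1.** *Suppose that all soundings with $|s_i-s_0|<\Gamma$ are lost, where $\Gamma\le1/4$. Then*

$$
R^{\rm imp}_{\rm site}\asymp\Gamma^\beta+\delta_0+\tau,\qquad R^{\rm sgn}_{\rm site}\asymp R^{\rm opt}_{\rm site}\asymp\Gamma^\beta+\delta_0+\delta^\gamma .
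$$

Proper imputation therefore loses nothing in rate at the center of a gap with $\Gamma\gtrsim\nu^{1/(\beta+d)}$.

### 6.2 Exponential Covariance

Chang et al. (2021) fit exponential variograms on a small planar window. For Gaussian scores, this corresponds after rescaling to $d=2$, $\beta=1/2$ and $\lambda=1$. Then $\delta_0=N^{-1/6}$, and proper imputation attains this rate only for $m\lesssim N^{1/6}$.

For example, take $m\asymp N^{3/4}$ and $\gamma=8$. The best proper imputation has error of order $N^{-1/20}$ for both targets, and bounded signed weights cannot improve on $N^{-1/16}$. The imputation of Section 4.3 has error of order $N^{-1/6}$ at a site and $N^{-5/16}$ for the regional average.

## 7 Discussion

Spectra should be pooled before retrieval, but no probability distribution over imputed spectra preserves all the information that a nonlinear retrieval needs. A short list of spectra with signed weights does, up to constants in the minimax risk. The two targets call for different index sets in (3), so they use different lists.

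The rates are worst-case statements over fields and retrievals, and we have not evaluated the operational OCO-2 algorithm. The lower bounds use fixed fields, so they describe the error for the scene actually observed. If the joint law of the field and the errors were known, and the loss were averaged over it, posterior imputation would be optimal. The regional lower bound in Theorem 5.2 uses a retrieval that varies with the site.

We have assumed uniformly scattered sites and known $(\beta,\gamma,m)$. Lattice designs, adaptation to these parameters and the smallest sufficient size of the weights remain open.

---

# Supplementary Material

## S.1 Technical Proofs

Sections S.1.1 and S.1.2 prove the upper bounds. Sections S.1.3–S.1.5 prove the lower bounds, and Section S.1.6 proves the corollary.

### S.1.1 Local averages and proper imputation

Let $P_lf(s)$ be the mean of $f$ over $C_l(s)$, and let $E_f$ denote expectation given $f$. Put

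$$
W_{a,l}=\widehat f_{a,l}-P_lf,\qquad M=1+\sup_s\|f(s)\|,\qquad v_l^2=\nu b_l^{-d}.
$$

Then $\|M\|_{2\gamma}\le2$. Since $1/8\le b_0\nu^{-1/(2\beta+d)}\le1/4$, we have $v_l\asymp\delta2^{dl/2}$ and $b_0\ge h/8$. By (A.1) and Minkowski's inequality,

$$
\|P_lf(s)-f(s)\|_{2\gamma}\le b_l^\beta\le\delta2^{-\beta l}. \tag{S.1}
$$

**Lemma S.1.** *We have $E_fW_{a,l}(s)=0$. For fixed $u\in\mathcal H$, fixed $G:\mathcal D\to\mathcal H$ and uniform $\pi$,*

$$
E_f\|W_{a,l}(s)\|^2\lesssim M^2v_l^2,\qquad E_f\langle W_{a,l}(s),u\rangle^2\lesssim M^2m^{-1}v_l^2\|u\|^2, \tag{S.2}
$$

$$
E_f\Big(\int\langle W_{a,l},G\rangle\,d\pi\Big)^2\lesssim M^2N^{-1}\int\|G\|^2d\pi . \tag{S.3}
$$

*If $b_l\ge h/8$, then also $\|W_{a,l}(s)\|_{2\gamma}\lesssim v_l$.*

*Proof.* The expected number of soundings of $G_a$ in a cube is $\bar n=n(b_l/\lambda)^d\asymp m/v_l^2$. Given $(f,s_i)$, condition (A.3) yields $E\langle r_i,u\rangle^2\le M^2\|u\|^2$ and $E\|r_i\|^{2\gamma}\lesssim(mM^2)^\gamma$. Independence gives (S.2).

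Next, $\int\langle\widehat f_{a,l},G\rangle d\pi=n^{-1}\sum_{i\in G_a}\langle r_i,P_lG(s_i)\rangle$, and $P_l$ is a contraction in $L^2(\pi)$. This gives (S.3).

For independent centered $X_i$ in a Hilbert space, Rosenthal's inequality states that $E\|\sum X_i\|^{2\gamma}\lesssim(\sum E\|X_i\|^2)^\gamma+\sum E\|X_i\|^{2\gamma}$ (Pinelis, 1994). Hence

$$
E_f\|W_{a,l}(s)\|^{2\gamma}\lesssim\bar n^{-2\gamma}(\bar n^\gamma+\bar n)(mM^2)^\gamma .
$$

If $b_l\ge h/8$, then $\bar n\gtrsim1$, and the last claim follows. ∎

*Upper bounds in Theorem 5.2.* Impute the single spectrum $\widehat f_{0,l}(s)$. Both $T(s,\cdot)$ and its first derivative are 1-Lipschitz, so

$$
\big|T(s,\widehat f_{0,l})-T(s,f)-T^{(1)}(s,P_lf)[W_{0,l}]\big|\le\|P_lf-f\|+\|W_{0,l}\|^2 .
$$

Given $b$ with $h\le b\le\nu^{1/(2\beta+d)}$, choose $l$ with $b/8\le b_l\le b/4$. By (S.1) and Lemma S.1, the error is at most a constant times

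$$
b^\beta+\nu b^{-d}+(h/b)^{d/2}\quad\text{(site)},\qquad b^\beta+\nu b^{-d}+N^{-1/2}\quad\text{(region)}.
$$

Take $b^\beta=\max(\tau,\delta_0)$ for the site and $b^\beta=\tau$ for the region. ∎

### S.1.2 Signed imputation

We prove the upper bounds in Theorems 5.3 and 5.4.

*Finite differences.* The difference (4) equals

$$
\int_{[0,1]^j}T^{(j)}\Big(s,x+t\sum_au_az_a\Big)[z_1,\dots,z_j]\,du .
$$

Let $z$ be one plus the largest norm of an increment used at $s$. If $tJz\le1$, then (A.4) shows that (4) differs from the derivative by at most $z^J(tJz)^{\gamma-J}$. Define $t(s)$ by

$$
z^J(tJz)^{\gamma-J}\Big(1+\sum_j|\mathcal I_j|\Big)=N^{-1}.
$$

Then $tJz\le1$, and the imputation reproduces (3) to within $N^{-1}$ for every $T\in\mathcal T$. Since $N^{-1}\le\min(\delta_0,\kappa_1)$, it suffices to bound the error of $\int\widehat T\,d\pi$.

*Decomposition.* Put $g_0=P_0f-\widehat f$ and $g_l=P_lf-P_{l-1}f$ for $l\ge1$. By (S.1) and Lemma S.1,

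$$
\|g_l(s)\|_{2\gamma}\lesssim\delta2^{-\beta l},\qquad \sum_{l\ge0}g_l(s)=f(s)-\widehat f(s). \tag{S.4}
$$

Also $Z_{a,l}=g_l+X_{a,l}$, where $X_{a,l}=W_{a,l}-W_{a,l-1}$ and $W_{a,-1}=0$. The variables $X_{a,l}$ satisfy (S.2) and (S.3).

Abbreviate $T^{(j)}\{s,\widehat f(s)\}$ to $T^{(j)}$, and set

$$
U_{\mathbf l}=T^{(j)}[Z_{1,l_1},\dots,Z_{j,l_j}]-T^{(j)}[g_{l_1},\dots,g_{l_j}].
$$

Taylor's formula gives

$$
\widehat T-T(\cdot,f)=\sum_{j=1}^J\frac1{j!}\Big(\sum_{\mathbf l\in\mathcal I_j}U_{\mathbf l}-\sum_{\mathbf l\notin\mathcal I_j}T^{(j)}[g_{l_1},\dots,g_{l_j}]\Big)+\mathrm{Rem},
$$

where $|\mathrm{Rem}|\le\|f-\widehat f\|^\gamma$. By (S.4) and Hölder's inequality, uniformly in $s$,

$$
\|\mathrm{Rem}\|_2\lesssim\delta^\gamma,\qquad \big\|T^{(j)}[g_{l_1},\dots,g_{l_j}]\big\|_2\lesssim B_{\mathbf l}.
$$

These bounds persist after integration against $\pi$.

*The retained terms.* We claim that $\|\int U_{\mathbf l}\,d\pi\|_2\lesssim V_{\mathbf l}$. Relabel the groups so that $l_1=\max\mathbf l$, and telescope:

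$$
U_{\mathbf l}=\sum_{a=1}^jT^{(j)}[g_{l_1},\dots,g_{l_{a-1}},X_{a,l_a},Z_{a+1,l_{a+1}},\dots,Z_{j,l_j}].
$$

The $a$th term has the form $\langle X_{a,l_a}(s),G(s)\rangle$. Given $f$, the function $G$ is independent of group $a$. Its norm is at most the product of the norms of the other $j-1$ arguments.

Given $f$ and group $0$, the $Z$ factors are independent. By (S.2), the conditional second moment of a factor at level $l$ is at most a constant times $(\|g_l\|+Mv_l)^2$. Hölder's inequality, applied to $j<\gamma$ factors in $L^{2\gamma}$, now yields

$$
E\{M^2\|G(s)\|^2\}\lesssim\delta^{2(j-1)}2^{d(l_{a+1}+\dots+l_j)}.
$$

For the site, apply the second bound in (S.2) and use $l_a+\dots+l_j\le|\mathbf l|$. For the region, apply (S.3) and use $l_{a+1}+\dots+l_j\le|\mathbf l|-\max\mathbf l$. This proves the claim.

Degree $j$ therefore contributes at most a constant times $\Sigma_j=\sum_{\mathbf l}\min(B_{\mathbf l},V_{\mathbf l})$.

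*Summation for the site.* At most $(k+1)^{j-1}$ indices have $|\mathbf l|=k$, and $B_{\mathbf l}=V_{\mathbf l}$ when $2^{k(2\beta+d)}=m$. Since $\delta_0=\delta m^{-\beta/(2\beta+d)}$,

$$
\Sigma_j\lesssim\delta_0\{\delta(1+\log m)\}^{j-1}.
$$

If $\delta(1+\log m)\le1$, the right side is at most $\delta_0$. Otherwise it is at most

$$
\delta_0\{\delta(1+\log m)\}^{\gamma-1}=\delta^\gamma m^{-\beta/(2\beta+d)}(1+\log m)^{\gamma-1}\lesssim\delta^\gamma .
$$

*Summation for the region.* We treat $j=1$ directly. Since $\delta\ge N^{-1/2}$, we have $\mathcal I_1=\{0,\dots,l^*\}$ for some $l^*\ge0$. The retained terms sum to $T^{(1)}[W_{1,l^*}]$, which contributes $O(N^{-1/2})$ by (S.3). The omitted terms contribute $\sum_{l>l^*}B_l\lesssim N^{-1/2}$.

Now let $j\ge2$. Write $u$ for the second largest entry of $\mathbf l$ and $u+e$ for the largest. Put $w=(j-1)u-(|\mathbf l|-\max\mathbf l)\ge0$. At most $j(w+1)^{j-1}$ indices share a triple $(u,e,w)$, and

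$$
B_{\mathbf l}=\delta^j2^{-\beta(ju+e-w)},\qquad V_{\mathbf l}=\delta^{j-1}N^{-1/2}2^{d\{(j-1)u-w\}/2}.
$$

As $u$ grows, the first sequence decreases geometrically and the second increases geometrically. The sum of their minimum over $u\in\mathbb Z$ is thus at most a constant times their value at the crossing point. With $D_j=2j\beta+(j-1)d$ and $\alpha=(j-1)d/D_j$, that value is

$$
B_{\mathbf l}^{\alpha}V_{\mathbf l}^{1-\alpha}=\delta^{j-1+\alpha}N^{-(1-\alpha)/2}\,2^{-\alpha\beta e-\beta dw/D_j}=\kappa_j\,2^{-\alpha\beta e-\beta dw/D_j}.
$$

Summing over $e,w\ge0$ gives $\Sigma_j\lesssim\kappa_j$. ∎

### S.1.3 The bias of imputation

*Bump fields.* Identify $\mathbb R^m$ with a subspace of $\mathcal H$. Let $\psi(s)=\min\{1,(2-4|s|)_+\}$. For $0<b\le1$, take disjoint cubes of side $b$ with centers $z_1,\dots,z_K$, and define

$$
f(s)=\rho\sum_{k=1}^K\psi\Big(\frac{s-z_k}b\Big)\theta_k,\qquad \rho=b^\beta/4,\quad\theta_k\in\mathbb R^m,\quad\|\theta_k\|\le1. \tag{S.5}
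$$

Then $\|f(s)-f(s')\|\le\rho\min(2,4|s-s'|/b)\le|s-s'|^\beta$, so (A.1) holds.

For the site, take $K=1$ and $z_1=s_0$. For the region, let the cubes tile $\mathcal D$, so that $K=N(h/b)^d$. This may require decreasing a chosen $b$ by a factor of at most two. In both cases, the set where a bump $\psi\{(s-z_k)/b\}$ equals one has $\pi$-measure at least $2^{-d}$.

Until Section S.1.5 the errors are $\mathcal N(0,I_m)$. Given the sites, a sufficient statistic then consists of independent vectors

$$
Y_k\sim\mathcal N(\sqrt{S_k}\,\theta_k,I_m),\qquad S_k=\rho^2\sum_i\psi^2\{(s_i-z_k)/b\}\le\rho^2n_k .
$$

Here $n_k$, the number of soundings in cube $k$, is binomial with mean at most $(b/h)^d$.

*Bias bounds in Theorem 5.2.* Draw the $\theta_k$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Put $\mu_k^2=S_k/m$. The posterior mean of a coordinate of $\sqrt m\,\theta_k$ is $\tanh(\mu_ky)$, where $y$ is that coordinate of $Y_k$. Given the sites, its second moment is at most $\min\{1,\mu_k^2(1+\mu_k^2)\}\le2\mu_k^2$. Therefore

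$$
E\|E(\theta_k\mid\text{data})\|^2\le2\rho^2b^d/\nu. \tag{S.6}
$$

Let $\theta(s)=\theta_k$ on cube $k$, and $\theta(s)=0$ off the cubes. Let $\Pi(x)=x/\sqrt{1+\|x\|^2}$. The maps $\Pi$ and $\|\Pi\|^2$ have bounded derivatives of each order. For a small constant $c$, the retrievals

$$
T_1(s,x)=c\langle\theta(s),\Pi(x)\rangle,\qquad T_2(s,x)=c\|\Pi(x)\|^2
$$

thus belong to $\mathcal T$ for every value of $(\theta_k)$.

Put $\bar\Pi(s)=\int\Pi\,d\widehat Q_s$, and suppose that $\mathcal B\le c2^{-d-2}\rho$. The target for $T_1$ is at least $c2^{-d-1}\rho$. Apply the bias bound for each fixed $(\theta_k)$, and then average over $(\theta_k)$. This gives

$$
E\int\langle\theta,\bar\Pi\rangle\,d\pi\ge2^{-d-2}\rho .
$$

Since $\bar\Pi$ depends only on the data and on independent randomization, we may replace $\theta$ by its posterior mean. The Cauchy–Schwarz inequality and (S.6) yield

$$
E\int\|\bar\Pi\|^2d\pi\ge c_1\nu b^{-d},\qquad c_1=2^{-2d-5}. \tag{S.7}
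$$

If the imputation is proper, Jensen's inequality and the bias bound for $T_2$ give

$$
E\int\|\bar\Pi\|^2d\pi\le E\iint\|\Pi\|^2\,d\widehat Q_s\,d\pi\le\rho^2+\mathcal B/c\le b^\beta .
$$

This contradicts (S.7) when $b^{\beta+d}$ is a small constant multiple of $\nu$. For that $b$ we conclude $\mathcal B>c2^{-d-2}\rho\asymp\tau$.

If instead the total variation norm is at most $\Lambda$, then $\|\bar\Pi\|\le\Lambda$, and $\Lambda\ge1$. Now (S.7) fails when $b^d$ is a small constant multiple of $\nu/\Lambda^2$. Hence $\mathcal B\gtrsim(\nu/\Lambda^2)^{\beta/d}$. ∎

The remaining terms $\delta_0$ and $N^{-1/2}$ in Theorem 5.2 follow from $R^{\rm imp}\ge R^{\rm opt}$ and the next section.

### S.1.4 Linear and nonpolynomial retrievals

**Lemma S.2.** *Let $T_\omega$ be a random retrieval, and let $\sigma$ be a uniform sign independent of $\omega$. Given $(\omega,\sigma)$, draw a law in $\mathcal P$ from some prior, and draw the data from that law. Let $\mathrm{TV}_\omega$ be the total variation distance between the data distributions given $(\omega,+1)$ and $(\omega,-1)$. If $\Delta>0$ and*

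$$
\tfrac12E\,\mathrm{TV}_\omega+P(\sigma\Theta<\Delta)+P(T_\omega\notin\mathcal T)\le\tfrac14,
$$

*then $R^{\rm opt}\ge\Delta/2$.*

*Proof.* Some $\omega$ satisfies $T_\omega\in\mathcal T$ and $\frac12\mathrm{TV}_\omega+P(\sigma\Theta<\Delta\mid\omega)\le\frac14$. For this $\omega$, every estimator has $P(\sigma\widehat\Theta\le0\mid\omega)\ge(1-\mathrm{TV}_\omega)/2$. Thus $P(|\widehat\Theta-\Theta|\ge\Delta\mid\omega)\ge1/4$. ∎

*The terms $\delta_0$ and $\kappa_1$.* Let $\mathbf e_1,\dots,\mathbf e_m$ be the basis of $\mathbb R^m$, and take $T(s,x)=\langle\mathbf e_1,x\rangle$. For the site, use (S.5) with $b^\beta=\delta_0$ and $\theta_1=\sigma\mathbf e_1$. For the region, use $f\equiv\sigma\mathbf e_1/(4\sqrt N)$.

In both cases we compare $\mathcal N(\pm\sqrt S,1)$ with $ES\le1/16$. The total variation distance is at most $E\sqrt S\le1/4$. Lemma S.2 gives $R^{\rm opt}_{\rm site}\gtrsim\delta_0$ and $R^{\rm opt}_{\rm reg}\gtrsim N^{-1/2}$.

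*A random retrieval.* Let $m\ge2$ and $A=\lceil4^{d+1}e^{3m}\rceil$. By a volume comparison, the unit ball of $\mathbb R^{m-1}$ contains at least $(2\eta)^{1-m}$ points at mutual distance at least $2\eta$. Lift them to a hemisphere. For a small constant $\eta$, we obtain $2A$ unit vectors $u_{a,\pm}\in\mathbb R^m$, $a\le A$, with this separation.

Let $\omega_1,\dots,\omega_A$ be independent uniform signs, and give $u_{a,\pm}$ the label $\ell(u_{a,\pm})=\pm\omega_a$. Take a smooth $\varphi\ge0$ with $\varphi(0)=1$ that vanishes on $[1/4,\infty)$. For $0<\rho\le1$, define

$$
T_\omega(s,x)=c\rho^\gamma\sum_u\ell(u)\,\varphi\big(\|x/\rho-u\|^2/\eta^2\big). \tag{S.8}
$$

The summands have disjoint supports, so $\|T_\omega^{(j)}\|\lesssim c\rho^{\gamma-j}$ for $j\le J+1$. Interpolating between $j=J$ and $j=J+1$ gives the Hölder condition in (A.4). Thus $T_\omega\in\mathcal T$ for small $c$.

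Let $L_u$ be the likelihood ratio of $\mathcal N(\sqrt S\,u,I_m)$ to $\mathcal N(0,I_m)$, and let $E_0$ denote expectation under the latter. Put $\bar L=A^{-1}\sum_u\ell(u)L_u$. Since $E_0L_u^2=e^S$ and the signs are independent,

$$
E_0\bar L=0,\qquad E_\omega E_0\bar L^2=A^{-2}\sum_aE_0(L_{u_{a,+}}-L_{u_{a,-}})^2\le2e^S/A. \tag{S.9}
$$

*The term $\delta^\gamma$.* If $m=1$, then $\delta^\gamma\le\delta_0$ and there is nothing to prove for the site. So let $m\ge2$.

Use (S.5) with $b=\nu^{1/(2\beta+d)}$, decreased if necessary to tile $\mathcal D$. Draw the $\theta_k$ independently and uniformly from the vectors with label $\sigma$. For distinct $u,u'$ and $t\ge0$,

$$
2\eta\le\|u-u'\|\le|1-t|+\|tu-u'\|\le2\|tu-u'\| .
$$

The ray through $u$ therefore meets no other bump of (S.8). It follows that $\sigma\Theta\ge c2^{-d}\rho^\gamma\asymp\delta^\gamma$ always.

Given the sites, the distance between the two laws of $Y_k$ is $\frac12E_0|\bar L|$ with $S=S_k$. By (S.9), its mean over $\omega$ is at most $e^{S_k/2}A^{-1/2}$. Moreover,

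$$
Ee^{S_k/2}\le Ee^{\rho^2n_k}\le\exp\{2\rho^2(b/h)^d\}\le e^{m/8}.
$$

Total variation is subadditive over independent cubes, so $E\,\mathrm{TV}_\omega\le Ke^{m/8}A^{-1/2}$. For the site, $K=1$. For the region, $b\ge h/2$ and (A.5) give $K\le2^dN\le2^de^m$. In both cases $E\,\mathrm{TV}_\omega\le1/2$, and Lemma S.2 gives $R^{\rm opt}\gtrsim\delta^\gamma$. This completes the proof of Theorem 5.3. ∎

*Proof of Theorem 5.1.* The constant estimator $\int T(s,0)\,\pi(ds)$ has error at most one.

For the lower bound, take $\rho=S=1$ in (S.8) and (S.9), and fix $\omega$ with $E_0\bar L^2\le2e/A$. The constant field $f\equiv u$ has target $c\,\ell(u)$. Let $\widehat\Theta=\sum_i\phi_i(r_i)$ have maximal error $R<\infty$. Conditionally on the sites,

$$
\frac1A\sum_u\ell(u)E_u\widehat\Theta=\sum_iE_0(\phi_i\bar L)\le\Big(\frac{2e}A\Big)^{1/2}\sum_i\{\mathrm{Var}_0(\phi_i)\}^{1/2}\le\Big\{\frac{2eN}A\mathrm{Var}_0(\widehat\Theta)\Big\}^{1/2}.
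$$

Here the subscripts $u$ and $0$ refer to the fields $f\equiv u$ and $f\equiv0$. Average over the sites. The left side is then at least $2(c-R)$. The right side is at most $R$, because (A.5) gives $A\ge2eN$. Hence $R\ge2c/3$. ∎

### S.1.5 Polynomial retrievals

It remains to prove $R^{\rm opt}_{\rm reg}\gtrsim\kappa_j$ for $2\le j\le J$. For bounded $N$ this follows from the bound $N^{-1/2}$. By (A.5), we may therefore assume that $p=\lfloor m/j\rfloor$ exceeds any fixed constant.

We first recall the erasure comparison of Polyanskiy and Wu (2020), with a proof of the case we need. Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Lemma S.3.** *Let $\sigma,\xi_1,\dots,\xi_k$ be random signs. Given them, let $Y_1,\dots,Y_k$ be independent, where $Y_i$ has density $q_{i,\xi_i}$ and $\int(\sqrt{q_{i,+}}-\sqrt{q_{i,-}})^2\le\eta_i$. Independently for each $i$, let $\widetilde Y_i$ reveal $\xi_i$ with probability $\min(\eta_i,1)$ and be blank otherwise. Then $I(\sigma;Y)\le I(\sigma;\widetilde Y)$.*

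*Proof.* We replace one observation at a time. Drop its index, and let $O$ denote all the others. By the chain rule, it suffices to show that $I(\sigma;Y\mid O)\le I(\sigma;\widetilde Y\mid O)$. For $\eta\ge1$ this is the data processing inequality.

For $\eta<1$, put $q_t=tq_++(1-t)q_-$. The Cauchy–Schwarz inequality gives $(\sqrt{q_+}+\sqrt{q_-})^2\le q_t/\{t(1-t)\}$. Hence

$$
\frac{d^2}{dt^2}\int q_t\log q_t=\int\frac{(q_+-q_-)^2}{q_t}\le\frac{\eta}{t(1-t)}.
$$

So $\eta\{t\log t+(1-t)\log(1-t)\}-\int q_t\log q_t$ is convex in $t$. Apply Jensen's inequality, given $O$, to $t=P(\xi=1\mid\sigma,O)$. This gives $I(\sigma;Y\mid O)\le\eta I(\sigma;\xi\mid O)=I(\sigma;\widetilde Y\mid O)$. ∎

Choose disjoint sets $\mathcal V_1,\dots,\mathcal V_j$ of $p$ coordinates each, and call their elements vertices. An edge is a tuple $\mathsf e\in\mathcal V_1\times\dots\times\mathcal V_j$. Let $\sigma$ and the vertex values $x_v$ be independent uniform signs. Define the tensor

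$$
\omega_{\mathsf e}=\mu\sigma\prod_{v\in\mathsf e}x_v+\zeta_{\mathsf e},\qquad \mu^2=e^{-j}p^{1-j}, \tag{S.10}
$$

where the $\zeta_{\mathsf e}$ are independent standard normal variables. Changing the signs of $\sigma$ and of $x$ on $\mathcal V_1$ leaves $\omega$ unchanged. Thus $\omega$ is independent of $\sigma$.

**Lemma S.4.** *Given $(\sigma,x,\omega)$, let $Y_v$ be independent observations, one for each vertex. Suppose that the law of $Y_v$ depends only on $x_v$ and satisfies the bound of Lemma S.3 with constant $\eta_v$. Then*

$$
I(\sigma;\omega,Y)\lesssim p^{1-j}\sum_{\mathsf e}\prod_{v\in\mathsf e}\eta_v .
$$

*Proof.* For the laws $\mathcal N(\pm\mu,1)$, the integral in Lemma S.3 equals $2(1-e^{-\mu^2/2})\le\mu^2$. We may therefore pass to an erasure experiment. In it, $\sigma\prod_{v\in\mathsf e}x_v$ is revealed with probability $\mu^2$ and $x_v$ is revealed with probability $\min(\eta_v,1)$, all independently.

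Consider the connected components of the hypergraph of revealed edges. Let $\mathcal E$ be the event that some component contains a revealed vertex from each of $\mathcal V_1,\dots,\mathcal V_j$.

Off $\mathcal E$, choose for each component a set $\mathcal V_a$ in which it has no revealed vertex. Flip the signs of that component's vertices in $\mathcal V_a$, and also flip $\sigma$. Every revealed edge contains exactly one flipped vertex, so no revealed value changes. Hence $\sigma$ is conditionally uniform off $\mathcal E$, and

$$
I(\sigma;\omega,Y)\le P(\mathcal E)\log2 .
$$

To bound $P(\mathcal E)$, explore the component $\mathcal C$ of a fixed vertex. Each vertex lies in $p^{j-1}$ edges, and each revealed edge adds at most $j-1$ vertices. If $|\mathcal C|>t$, the first $t$ vertices explored produce at least $t$ new ones. Markov's inequality for the exponential gives

$$
P(|\mathcal C|>t)\le P\{(j-1)\mathrm{Bin}(tp^{j-1},\mu^2)\ge t\}\le\exp\{-t+te^{-j}(e^{j-1}-1)\}\le e^{-t/2}.
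$$

By symmetry, the vertices of a given tuple $\mathsf e$ lie in one component with probability at most $p^{1-j}E|\mathcal C|^{j-1}\lesssim p^{1-j}$. Independently, they are all revealed with probability at most $\prod_{v\in\mathsf e}\eta_v$. A union bound over $\mathsf e$ finishes the proof. ∎

*The priors.* Draw $(\sigma,\omega)$ as in (S.10). Then draw $x^{(1)},\dots,x^{(K)}$ independently from the conditional law of $x$ given $(\sigma,\omega)$. Each triple $(\sigma,\omega,x^{(k)})$ has the law described in (S.10). Use the field (S.5) with $\theta_k=x^{(k)}/\sqrt m$, setting unused coordinates to zero.

*The retrieval.* Put

$$
F_\omega(y)=p^{-1/2}\sum_{\mathsf e}\omega_{\mathsf e}\prod_{v\in\mathsf e}y_v,\qquad T_\omega(s,y)=cF_\omega(y)\chi(\|y\|^2),
$$

where $\chi$ is smooth, equals one on $[0,1]$, and vanishes on $[2,\infty)$.

As a $j$-linear form, the first term of (S.10) has operator norm $\mu p^{j/2}\le\sqrt p$. The norm of $\zeta$ is at most twice its largest absolute value on a product of $1/(2j)$-nets of the unit spheres. That product has at most $(1+4j)^{jp}$ points, and each value is standard normal. Hence $E\|\omega\|\lesssim\sqrt p$.

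The derivatives of $T_\omega$ up to order $J+1$ are bounded by a constant times $cp^{-1/2}\|\omega\|$. By Markov's inequality, $P(T_\omega\notin\mathcal T)\le1/16$ for small $c$.

*Separation.* By (S.10),

$$
\sigma F_\omega(\theta_k)=(p/m)^{j/2}\big(e^{-j/2}+p^{-1/2}\xi_k\big),
$$

where each $\xi_k$ is standard normal. The $\xi_k$ need not be independent, but their average $\bar\xi$ satisfies $E\bar\xi^2\le1$. Since $F_\omega$ is homogeneous of degree $j$,

$$
\sigma\Theta=c\rho^j\Big(\int\psi^j\Big)(p/m)^{j/2}\big(e^{-j/2}+p^{-1/2}\bar\xi\big).
$$

By Chebyshev's inequality, there is $\Delta\asymp\rho^j$ with $P(\sigma\Theta<\Delta)\le4e^j/p\le1/16$.

*Information.* We choose errors that work even when the cubes are smaller than the spacing. Let $r_i=\pm\sqrt m\,\mathbf e_{a_i}$, where the channel $a_i$ is uniform on $\{1,\dots,m\}$. Given $(f,s_i,a_i)$, let the sign have mean $\sqrt m\langle f(s_i),\mathbf e_{a_i}\rangle\in[-\rho,\rho]$. Then $r_i$ has conditional mean $f(s_i)$, $E\langle r_i,u\rangle^2\le\|u\|^2$, and $\|\epsilon_i\|^2\le4m$. So (A.3) holds.

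Let $\mathcal A$ consist of all the sites and channels. Let $n_{k,v}$ count the soundings in cube $k$ with channel $v$. For each such sounding, the integral in Lemma S.3 is at most $2(1-\sqrt{1-\rho^2})\le2\rho^2$. This integral is subadditive over independent observations. Given $\mathcal A$, Lemma S.4 thus applies to the data $Y^{(k)}$ from cube $k$ with $\eta_v=2\rho^2n_{k,v}$.

The counts are multinomial, so $E\prod_{v\in\mathsf e}n_{k,v}\le(b^d/\nu)^j$. Given $(\sigma,\omega,\mathcal A)$, the data from different cubes are independent. Therefore

$$
I(\sigma;\text{data}\mid\omega)\le\sum_{k=1}^KI(\sigma;\omega,Y^{(k)}\mid\mathcal A)\lesssim Km\Big(\frac{\rho^2b^d}{\nu}\Big)^j\lesssim N\nu^{1-j}b^{2j\beta+(j-1)d}.
$$

Take $b$ to be a small constant multiple of $(\nu^{j-1}/N)^{1/\{2j\beta+(j-1)d\}}$, so that the information is at most $1/32$. Pinsker's inequality gives

$$
E\,\mathrm{TV}_\omega\le\{2I(\sigma;\text{data}\mid\omega)\}^{1/2}\le1/4 .
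$$

Lemma S.2 now yields $R^{\rm opt}_{\rm reg}\gtrsim\rho^j\asymp\kappa_j$. This completes the proof of Theorem 5.4. ∎

When this $b$ is at least of order $h$, Gaussian errors give the same bound. In that case one takes $\eta_v=\rho^2n_k/m$ and uses $En_k^j\lesssim(b/h)^{dj}$.

### S.1.6 Imputation across a gap

We prove Corollary 6.1. Removing data preserves the earlier lower bounds. For $\Gamma>0$, the two fields (S.5) with $b=2\Gamma$ and $\theta_1=\pm\mathbf e_1$ agree outside the gap. With a linear retrieval, Lemma S.2 gives the further lower bound $\Gamma^\beta$.

The upper bounds for the site use only that $C_l(s)$ is a cube in $\mathcal D$ of side $b_l$ whose closure contains $s$. Choose $\mathbf v\in\{\pm1\}^d$ pointing, in each coordinate, from $s_0$ toward the farther face of $\mathcal D$. Put $s^*=s_0+\Gamma\mathbf v$, and use the cubes with opposite corners $s^*$ and $s^*+b_l\mathbf v$. They avoid the gap, and they lie in $\mathcal D$ because $\Gamma+b_0\le1/2$.

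The resulting imputations estimate $T\{s_0,f(s^*)\}$ at the rates of Theorems 5.2 and 5.3. By (A.1) and (A.4), this quantity differs from $T\{s_0,f(s_0)\}$ by at most $\Gamma^\beta$ in $L^2$. ∎
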